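# Halving lines and nowhere calm solutions of linear-quadratic control problems with $L^1$-control cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the optimal control of a box-constrained linear-quadratic problem depends on the weight $\beta$ of an $L^1$-control cost when nothing is assumed about the switching function. The only quadratic state cost is a terminal cost with matrix $Q$, and the solution of minimal norm is selected. For $\operatorname{rank}Q\le1$, the $L^1$-variation of the control over $M$ increasing steps in $\beta$ is $O(M^{1/4})$, uniformly under $L^2$-regularization and Euler discretization. Hence the control is Hölder calm of every order below $3/4$ at almost every $\beta$. A uniform bound $O(M^\varepsilon)$ for every $\varepsilon>0$ is equivalent to the conjecture of Erdős, Lovász, Simmons and Straus on halving lines. Order one is impossible: we construct a scalar problem with Lipschitz data whose solution is unique and bang-bang throughout an interval of weights, but calm at none of them. For $\operatorname{rank}Q=2$, any prescribed modulus of continuity can fail throughout an interval.

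**Keywords:** Optimal Control, Bang-Bang Control, $L^1$-Minimization, Calmness, Solution Path, Halving Lines.

## 1 Introduction

An $L^1$-term $\beta\|u\|_{L^1}$ in the cost functional promotes sparse controls. Since a suitable weight is rarely known in advance, one wants to know how the solution moves as $\beta$ varies. Alt/Schneider [1] and Schneider/Alt [2] prove calmness and local Lipschitz estimates for linear-quadratic problems. Following Felgenhauer [3], they assume that the switching function at a reference weight $\beta^*$ has finitely many zeros, all of them simple. Since $\beta$ shifts the switching function, one might hope that calmness holds for most weights without such an assumption.

Alt/Schneider/Seydenschwanz [4], Preininger/Scarinci/Veliov [5] and Domínguez Corella/Veliov [6] obtain Hölder estimates under weaker growth conditions on the switching function. Wachsmuth/Wachsmuth [7] and von Daniels [8] use measure and source conditions to estimate regularization errors. Domínguez Corella/Wachsmuth [9] study stability and genericity of bang-bang controls. The rates in these papers depend on a condition at the reference solution. Whole solution paths have been studied in finite dimensions: Mairal/Yu [10] construct Lasso paths with exponentially many pieces, and Bolte/Pauwels [11] give a smooth convex function with a Tikhonov path of infinite length.

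In the present paper we drop all assumptions on the switching function. For problems whose only quadratic state cost is $\frac12x(t_f)^{\mathsf T}Qx(t_f)$, the behavior of the minimal-norm solution depends on the rank of $Q$.

- For $Q=0$ it is calm at almost every weight (Remark 1).
- For rank one it is Hölder calm of every order below $3/4$ at almost every weight (Theorem 3). With Lipschitz data it can fail to be calm at *every* weight in an interval (Theorem 4).
- For rank two, any prescribed modulus of continuity can fail at every weight in an interval with Lipschitz data, and on a set of positive measure with $C^\infty$ data (Theorem 5).

For rank one we identify the worst-case variation of the path, up to a factor two, with a quantity from the theory of line arrangements (Theorems 1 and 2). Erdős et al. [12] conjectured that $K$ points in the plane have $O(K^{1+\varepsilon})$ halving lines for every $\varepsilon>0$. Dey [13] proved the bound $O(K^{4/3})$, and an unspecified power saving is given in [14]. Tóth [15] and Nivasch [16] constructed sets with $Ke^{c\sqrt{\log K}}$ halving lines. For related links with parametric optimization see Eppstein [17]. Our upper bound uses Dey's method, and our scalar example adapts the doubling idea of [15,16]. We do not claim that the order $3/4$ is optimal.

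## 2 Problem formulation

For $\alpha,\beta\ge0$ we consider the problems of [2] without quadratic running cost of the state:

$$
\begin{aligned}
\min\ &\tfrac12x(t_f)^{\mathsf T}Qx(t_f)+q^{\mathsf T}x(t_f)+\int_0^{t_f}\big(w^{\mathsf T}x+r^{\mathsf T}u\big)\,dt+\beta\|u\|_{L^1}+\tfrac\alpha2\|u\|_{L^2}^2\\
\text{s.t. }&\dot x=Ax+Bu,\quad x(0)=a,\quad u(t)\in U\ \text{ a.e. on }[0,t_f].
\end{aligned}
\tag{PQ$_{\alpha,\beta}$}
$$

Here $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$ and $\|u\|_{L^1}=\sum_i\int|u_i|\,dt$. The matrix $Q$ is symmetric and positive semidefinite, and $A,B,w,r$ are Lipschitz functions of $t$. The control set is $U=\{u\mid b_\ell\le u\le b_u\}$ with $b_\ell\le0\le b_u$ and $b_\ell<b_u$.

For $\alpha>0$ let $u^{\alpha,\beta}$ be the unique optimal control. Let $u^{0,\beta}$ be the optimal control of minimal $L^2$-norm for $\alpha=0$. Then $u^{\alpha,\beta}\to u^{0,\beta}$ in $L^2$ as $\alpha\downarrow0$, because $\|u^{\alpha,\beta}\|_{L^2}\le\|u^{0,\beta}\|_{L^2}$ and all weak limit points are optimal.

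For weights $0\le\beta_0<\dots<\beta_M$ we define

$$
V_\alpha(\beta_0,\dots,\beta_M):=\sum_{j=1}^M\|u^{\alpha,\beta_j}-u^{\alpha,\beta_{j-1}}\|_{L^1},\qquad
\mu_0:=t_f\sum_{i=1}^m(b_{u,i}-b_{\ell,i}).
$$

Trivially $V_\alpha\le\mu_0M$. The supremum of $V_0$ over all choices of weights is the *length* of the solution path. The solution is *Hölder calm of order $\gamma$* at $\beta^*$ if there is a constant $c$ with

$$
\|u^{0,\beta}-u^{0,\beta^*}\|_{L^1}\le c\,|\beta-\beta^*|^\gamma\qquad\text{for all }\beta\ge0 .
$$

For $\gamma=1$ it is *calm*. A control is *bang-bang* if its values are vertices of $U$ almost everywhere.

## 3 Optimality conditions

Let $-\dot\lambda=A^{\mathsf T}\lambda+w$, $\lambda(t_f)=Qx(t_f)+q$, and $\xi:=B^{\mathsf T}\lambda+r$. By convexity, a feasible pair is optimal if and only if, for all $i$ and almost all $t$,

$$
u_i(t)\ \text{ minimizes }\ s\mapsto\xi_i(t)s+\beta|s|+\tfrac\alpha2s^2\ \text{ on }[b_{\ell,i},b_{u,i}] \tag{1}
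$$

(compare [2, Sect. 3]). The problems constructed below satisfy

$$
A=0,\quad w=0,\quad q=0,\quad Q=I,\quad b_\ell=0. \tag{E}
$$

In this case $\lambda\equiv p:=x(t_f)$, and for $\alpha=0$ the switching function is

$$
\sigma(t)=r(t)+B(t)^{\mathsf T}p+\beta\,(1,\dots,1)^{\mathsf T}.
$$

**Lemma 1.** *Let (E) hold and $\alpha=0$. A feasible control is optimal if and only if, almost everywhere, $u_i=b_{u,i}$ where $\sigma_i<0$ and $u_i=0$ where $\sigma_i>0$. If in addition each $\sigma_i$ vanishes only on a null set, the solution is unique and bang-bang.*

*Proof.* The first assertion is (1). The cost is strictly convex in $x(t_f)$, so all solutions have the same $p$ and the same $\sigma$. ∎

## 4 Problem transformation

Let $Q=cc^{\mathsf T}$ and $\alpha>0$. We represent the optimal control by a set of lines in the plane. Put $p:=c^{\mathsf T}x(t_f)$ and $g(t):=B(t)^{\mathsf T}\Gamma(t_f,t)^{\mathsf T}c$, where $\Gamma$ is the transition matrix of $A$. Then

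$$
p=\bar p+\int_0^{t_f}g^{\mathsf T}u\,dt,\qquad \xi=\rho+p\,g, \tag{2}
$$

with a number $\bar p$ and a function $\rho$ that depend only on the data.

Let $\Omega$ be the set of triples $(t,i,s)$ with $t\in[0,t_f]$, $1\le i\le m$ and $s\in[b_{\ell,i},b_{u,i}]$. It carries the measure $\mu$ given by $dt\,ds$ for each $i$, of total mass $\mu_0$. Set $\chi^\beta(t,i,s)=1$ if $s$ lies strictly between $0$ and $u_i^{\alpha,\beta}(t)$, and $\chi^\beta=0$ otherwise. Then

$$
\|u^{\alpha,\beta}-u^{\alpha,\beta'}\|_{L^1}=\int_\Omega|\chi^\beta-\chi^{\beta'}|\,d\mu. \tag{3}
$$

Write $p(\beta)$ for the optimal value of $p$, and let $\varphi:=\operatorname{sgn}(s)\rho_i(t)+\alpha|s|$ and $\psi:=\operatorname{sgn}(s)g_i(t)$. By (1) and (2),

$$
\chi^\beta=\mathbf 1\{\varphi+\beta+p(\beta)\psi<0\}\ \text{ a.e.},\qquad p(\beta)=\bar p+\int_\Omega\psi\chi^\beta\,d\mu. \tag{4}
$$

Split $\Omega$ into $\Omega_+,\Omega_-,\Omega_0$ according to the sign of $\psi$. To each point of $\Omega_\pm$ we assign the line $\ell(\beta):=-(\varphi+\beta)/|\psi|$. On $\Omega_\pm$ we then have

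$$
\chi^\beta=\mathbf 1\{\ell(\beta)>\pm p(\beta)\}\quad\text{a.e.} \tag{5}
$$

For fixed $\beta$, the equality $\ell(\beta)=\pm p(\beta)$ holds only on a null set, since $\alpha>0$.

**Lemma 2.** *Both functions $\beta\mapsto\int_{\Omega_\pm}\chi^\beta d\mu$ are nonincreasing. On $\Omega_0$, $\chi^\beta$ is pointwise nonincreasing in $\beta$.*

*Proof.* The last assertion follows from (4). Let $\Delta$ denote the increment between two weights, with $\Delta\beta>0$. By (4),

$$
(\Delta\beta+\psi\Delta p)\,\Delta\chi\le0\ \text{ a.e.},\qquad \Delta p=\int_\Omega\psi\Delta\chi\,d\mu .
$$

If $\Delta p\ge0$, then $\Delta\chi\le0$ on $\Omega_+$. If $\Delta p<0$, then $\Delta\chi\le0$ on $\Omega_-$, so $\int_{\Omega_+}\psi\Delta\chi\,d\mu\le\Delta p<0$. Therefore

$$
\Delta\beta\int_{\Omega_+}\Delta\chi\,d\mu\le-\Delta p\int_{\Omega_+}\psi\Delta\chi\,d\mu<0 .
$$

For $\Omega_-$ replace $c$ by $-c$. ∎

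*Remark 1.* If $Q=0$, then $\Omega=\Omega_0$, so the distance of two solutions is the difference of their $L^1$-norms. This persists as $\alpha\downarrow0$. The monotone function $\beta\mapsto\|u^{0,\beta}\|_{L^1}$ is differentiable almost everywhere, and hence the solution is calm almost everywhere.

An *arrangement* is a set of $K$ lines $\ell(\beta)=v\beta+y$, no two parallel and no three concurrent. An intersection point with exactly $k-1$ lines above it is a *$k$-vertex*. If $\beta$ is not the abscissa of a vertex, let $T_k(\beta)$ be the set of the $k$ highest lines at $\beta$. This set changes only at $k$-vertices, where one line is exchanged for a steeper one. We define

$$
\Lambda(M):=\sup\ \frac1K\sum_{j=1}^M\big|T_k(\beta_j)\,\triangle\,T_k(\beta_{j-1})\big|. \tag{6}
$$

The supremum is over all $K$, all arrangements, all $0\le k\le K$ and all real $\beta_0<\dots<\beta_M$ that are not abscissae of vertices. The function $\Lambda$ is nondecreasing, and $\Lambda(1)\ge1$.

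Let $H(K)$ be the largest number of $k$-vertices of an arrangement of $K$ lines, for any $k$. Under the duality $\ell\leftrightarrow(v,y)$, the vertices with $k=K/2$ correspond to halving lines. Every $k$ reduces to this case by adding $K$ suitable lines. Thus the conjecture of [12] reads

$$
H(K)=O(K^{1+\varepsilon})\quad\text{for every }\varepsilon>0. \tag{H}
$$

## 5 Variation of solutions

The next lemma is Dey's bound [13] for several values of $k$. We include a version of his proof.

**Lemma 3.** *For any $d\ge1$ values of $k$, an arrangement of $K$ lines has in total at most $4K^{4/3}d^{2/3}$ $k$-vertices.*

*Proof.* For each of the $e$ vertices in question, join the dual points of its two lines by a segment. If the vertex has abscissa $\beta$, this edge has slope $-\beta$. We may assume $e\ge4K$. The crossing lemma [18] then says that at least $e^3/(64K^2)$ pairs of edges cross.

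For each $k$, regard $T_k(\beta)$ as $k$ seats, where an entering line takes the seat of the leaving line. The successive occupants of a seat have increasing slopes. Their edges form a *chain*, which is the graph of a concave function of $v$. The value of the occupant at $\beta$ is the maximum $F(\beta)$ of $v\beta+y$ over the chain. Every edge belongs to exactly one chain.

Suppose two chains, with functions $F$ and $\tilde F$, cross at $(v,y)$ in edges belonging to the abscissae $\beta\ne\tilde\beta$. Then $F(\beta)=v\beta+y<\tilde F(\beta)$, and likewise $\tilde F(\tilde\beta)<F(\tilde\beta)$. Take the first zero of $F-\tilde F$ in the open interval between $\beta$ and $\tilde\beta$. Just to its left, the two seats are occupied by different lines which meet at that zero. Charge the crossing to this ordered pair of lines and the two values of $k$.

Different crossings of the same two chains give disjoint open intervals. Indeed, let the chord between them have slope $-\bar\beta$. By concavity, both abscissae at the left crossing are at most $\bar\beta$, and both at the right crossing are at least $\bar\beta$.

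A charge determines the zero, then the two seats, and therefore the crossing. Hence $e^3/(64K^2)\le d^2K^2$. ∎

**Lemma 4.** *For all $M\ge1$ we have $\Lambda(M)\le12M^{1/4}$, and*

$$
\Lambda(M^2)\ge\frac{2H(M)}M,\qquad \Lambda(M)\le2+\frac{2H(M^2)}{M^2}. \tag{7}
$$

*Proof.* Let $D>0$ be the sum in (6), and put $d:=\lceil D/(4M)\rceil\le k$. For $k-d<i\le k$ we have

$$
|T_i(\beta_{j-1})\setminus T_i(\beta_j)|\ge|T_k(\beta_{j-1})\setminus T_k(\beta_j)|-(d-1).
$$

So there are at least $D/2-M(d-1)\ge D/4$ $i$-vertices. Lemma 3 gives $Dd^{1/3}\le16K^{4/3}$. With $d\ge D/(4M)$ we obtain $D\le8\sqrt2\,KM^{1/4}$.

For the first inequality in (7), take an extremal arrangement of $M$ lines and separate its $H(M)\le M^2$ $k$-vertices by the $\beta_j$.

For the second, choose points $(\beta_j,p_j)$ separating $T_k(\beta_j)$ strictly from the other lines. Draw $M^2$ lines from the arrangement, independently and uniformly, and perturb them into general position without crossing these points. Let $E_j$ be the set of drawn lines above $(\beta_j,p_j)$. Then $|E_j|$ is binomial with mean $M^2k/K$ and variance at most $M^2/4$. If $k'$ is an integer nearest to this mean, the expectation of $\big||E_j|-k'\big|$ is at most $M$.

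In the new arrangement, $E_j$ differs from $T_{k'}(\beta_j)$ in exactly $\big||E_j|-k'\big|$ lines. Hence

$$
M^2\,\frac DK=\mathbb E\sum_{j=1}^M|E_j\triangle E_{j-1}|\le2H(M^2)+2M^2. \qquad ∎
$$

**Theorem 1.** *Let $\operatorname{rank}Q\le1$. For all $\alpha\ge0$ and $0\le\beta_0<\dots<\beta_M$,*

$$
V_\alpha(\beta_0,\dots,\beta_M)\le2\mu_0\Lambda(M)\le24\,\mu_0M^{1/4}. \tag{8}
$$

*Proof.* It suffices to treat $\alpha>0$. By (3), $V_\alpha$ is the sum of the contributions $V^+,V^-,V^0$ of $\Omega_+,\Omega_-,\Omega_0$. Lemma 2 gives $V^0\le\mu(\Omega_0)$.

Suppose $\mu(\Omega_+)>0$. Draw $K$ independent points from the normalized measure on $\Omega_+$. Let $E_j$ be the set of those whose line passes above $P_j:=(\beta_j,p(\beta_j))$, and put $\Delta_j:=|E_j|-|E_{j-1}|$. Almost surely no drawn line contains a point $P_j$. By (5), Lemma 2 and the law of large numbers, almost surely

$$
\lim_{K\to\infty}\frac1K\sum_j|E_j\triangle E_{j-1}|=\frac{V^+}{\mu(\Omega_+)},\qquad
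\lim_{K\to\infty}\frac1K\sum_j|\Delta_j|\le1 .
$$

For each $j$ add $|\Delta_j|$ steep lines. If $\Delta_j<0$, they pass below $P_0,\dots,P_{j-1}$ and above $P_j,\dots,P_M$. If $\Delta_j>0$, they do the opposite. Now the same number of lines passes above every $P_j$. After a small perturbation, (6) yields

$$
\sum_j|E_j\triangle E_{j-1}|\le\Big(K+\sum_j|\Delta_j|\Big)\Lambda(M).
$$

Thus $V^+\le2\mu(\Omega_+)\Lambda(M)$. The same argument applies to $\Omega_-$. ∎

The first inequality in (8) is sharp up to the factor two, even for polynomial data.

**Theorem 2.** *For every $M$ and $\varepsilon>0$ there are a problem of type (E) with $n=m=1$, $t_f=1$, $U=[0,1]$ and polynomials $B,r$, and weights $0<\beta_0<\dots<\beta_M$, such that*

$$
V_0(\beta_0,\dots,\beta_M)\ge\Lambda(M)-\varepsilon .
$$

*Consequently, (H) holds if and only if for every $\varepsilon>0$ there is a constant $c_\varepsilon$ such that $V_0\le c_\varepsilon\mu_0M^\varepsilon$ for all problems with $\operatorname{rank}Q\le1$ and all choices of weights.*

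*Proof.* Take lines $\ell_1,\dots,\ell_K$, an index $0<k<K$ and abscissae $s_0<\dots<s_M$ that attain (6) up to $\varepsilon/2$. Divide $[0,1]$ into $K$ equal intervals $I_i$. Consider the two step functions whose values on $I_i$ are the slope and the intercept of $\ell_i$. Choose uniformly bounded polynomials $v_\eta,y_\eta$ converging to them in measure as $\eta\downarrow0$, and put

$$
B=1+\eta v_\eta,\quad r=\eta v_\eta-\eta^2y_\eta,\quad a=-1-k/K,\quad\beta_j=1+\eta s_j .
$$

Let $u$ be optimal for $\beta_j$, and write its terminal state as $-\beta_j+\eta^2z$. Then

$$
\sigma=\eta^2\,(zB-v_\eta s_j-y_\eta),\qquad \int_0^1Bu\,dt=\frac kK-\eta s_j+\eta^2z .
$$

There is a constant $C$, independent of small $\eta$, such that $z>C$ forces $u=0$ and $z<-C$ forces $u=1$. Both cases contradict the second equation. So $z$ is bounded, and $\int u\,dt\to k/K$.

Along any subsequence with $z\to\bar z$, the control tends to $1$ in $L^1(I_i)$ if $\ell_i(s_j)>\bar z$, and to $0$ if $\ell_i(s_j)<\bar z$. Equality holds for at most one $i$. On that interval the mean of $u$ tends to an integer, hence to $0$ or $1$. Therefore $u$ converges in $L^1$ to the indicator function of the union of the $I_i$ with $\ell_i\in T_k(s_j)$.

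This proves the first assertion. The second follows from it, Theorem 1 and (7). ∎

*Remark 2.* By (7) and Tóth's bound, $\Lambda(M)\ge e^{c\sqrt{\log M}}$ for some $c>0$ and all large $M$. The power saving in [14] does not improve (8) by way of (7), because (7) loses too much in the exponent.

## 6 Calmness of solutions

**Theorem 3.** *Let $\operatorname{rank}Q\le1$ and $0<\gamma<3/4$. The weights at which the solution is not Hölder calm of order $\gamma$ form a set of Hausdorff dimension at most $4\gamma/3$, and hence a null set. If (H) holds, the dimension is at most $\gamma$ for every $0<\gamma<1$.*

*Proof.* Suppose $\Lambda(M)\le cM^\kappa$ with $0<\kappa<1$. For $\delta=2^{-j}$ let $X_j$ be the set of all $\beta^*$ that have a partner $\beta\ge0$ with $|\beta-\beta^*|\le\delta$ and $\|u^{0,\beta}-u^{0,\beta^*}\|_{L^1}>\delta^\gamma$.

Take $K$ points of $X_j$ with mutual distances greater than $2\delta$. Theorem 1, applied to these points and their partners, gives $K\delta^\gamma\le2\mu_0c(2K)^\kappa$. Hence $X_j$ is covered by $O(\delta^{-\gamma/(1-\kappa)})$ intervals of length $4\delta$. It follows that $\limsup_jX_j$ has dimension at most $\gamma/(1-\kappa)$.

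Outside this set the Hölder estimate holds for $\beta$ near $\beta^*$, and then for all $\beta$ because $U$ is bounded. By Lemma 4 we may take $\kappa=1/4$, and under (H) any $\kappa>0$. ∎

We now show that order one cannot be reached, even at a single weight of a given interval.

**Theorem 4.** *There is a problem of type (E) with $n=m=1$, $U=[0,1]$ and Lipschitz functions $B,r$ with the following properties. For every $\beta\in[1,2]$ the solution of $(\mathrm{PQ}_{0,\beta})$ is unique and bang-bang. For every $\beta^*\in[1,2]$,*

$$
\limsup_{\beta\to\beta^*}\frac{\|u^{0,\beta}-u^{0,\beta^*}\|_{L^1}}{|\beta-\beta^*|\;2^{\sqrt{\log_2(1/|\beta-\beta^*|)}}}\ge\frac18. \tag{9}
$$

*The solution path has infinite length on every nondegenerate subinterval of $[1,2]$.*

We prescribe the terminal state as a function of $\beta$ and construct the data afterwards. The following notation is also used in Sect. 7.

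Let $\delta_0=1$, and let all ratios $\delta_{i-1}/\delta_i$ be even positive integers. Let $0<\eta_1\le1/16$ and $0<\eta_{i+1}\le\eta_i/4$. For $i\ge1$ put

$$
\theta_i(\beta):=\operatorname{dist}(\beta,2\delta_i\mathbb Z),\qquad Z_i:=\sum_{k\ge i}\eta_k\theta_k,\qquad z:=Z_1 .
$$

Then $0\le z\le1/8$, and $z$ has Lipschitz constant at most $1/8$. Moreover $\theta_k\circ\theta_i=\theta_k$ for $k\ge i$. The function $Z_i$ maps $[0,\delta_i]$ onto $[0,\eta_i\delta_i]$ with slope at least $2\eta_i/3$.

The *windows of generation $i$* are the intervals $[1+j\delta_i,1+(j+1)\delta_i]\subset[1,2]$ with integer $j$. For $i\ge1$, $\theta_i$ maps each of them affinely onto $[0,\delta_i]$. If $J$ has generation $i-1$, let $\ell_J$ be the line that agrees with $\sum_{k<i}\eta_k\theta_k$ on $J$. Thus

$$
z(\beta)=\ell_J(\beta)+Z_i(\theta_i(\beta))\qquad\text{for }\beta\in J. \tag{10}
$$

For the rest of this section we take

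$$
\delta_i=2^{-i(i+1)},\qquad\eta_1=1/16,\qquad\eta_{i+1}=\eta_i\delta_{i+1}.
$$

The next lemma provides functions of total variation $2^i$ whose sum has bounded variation. It is a continuous counterpart of the recursion in [15,16].

**Lemma 5.** *There are continuous nondecreasing functions $\Phi_i$ from $[0,\delta_i]$ onto $[0,2^i\delta_i]$ such that $S:=\sum_{i\ge1}\Phi_i\circ\theta_i$ has total variation at most $2$ on $[1,2]$.*

*Proof.* Let $e_k:=\theta_k'$, which equals $\pm1$ almost everywhere. For $j\ge i$ put

$$
\Phi_{i,j}(s):=2^j\operatorname{meas}\{s'\in[0,s]\mid e_k(s')=-1\text{ for }i<k\le j\}.
$$

Increasing $j$ does not change the values at multiples of $\delta_j$. By monotonicity, it changes the other values by at most $2^j\delta_j$. Hence $\Phi_{i,j}$ converges uniformly to a continuous nondecreasing function $\Phi_i$ with the stated range. Also $S_j:=\sum_{i\le j}\Phi_{i,j}\circ\theta_i$ converges uniformly to $S$.

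Since $e_k=(e_k\circ\theta_i)\,e_i$ for $k\ge i$, we have almost everywhere

$$
S_j'=2^j\sum_{i=1}^je_i\,\mathbf 1\{e_k=-e_i\text{ for }i<k\le j\}.
$$

The term $i=j$ of the sum is $e_j$. A term with $i<j$ is nonzero exactly if $i$ is the largest index with $e_i\ne e_j$, and then it equals $-e_j$. So $S_j'=0$ unless $e_1=\dots=e_j$. This happens on a subset of $[1,2]$ of measure $2^{1-j}$, where $|S_j'|=2^j$. Every $S_j$ therefore has variation $2$, and the assertion follows by lower semicontinuity. ∎

*Proof of Theorem 4.* We identify the line $\ell(\beta)=v\beta+y$ with the point $(v,y)$. For a finite measure $\nu$ on lines put

$$
F_\nu(\beta):=\nu\{\ell\mid\ell(\beta)>z(\beta)\},\qquad\beta\in[1,2].
$$

We construct a measure $\nu$ on a Lipschitz curve and a number $a$ with

$$
a+F_\nu(\beta)=z(\beta)-\beta\qquad\text{on }[1,2]. \tag{11}
$$

This will be the equation for the terminal state.

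*Step 1: Zeros outside a window.* Let $J$ have generation $i-1$. Let $R_J$ be the rectangle of lines that differ from $\ell_J$ by at most $\eta_i$ in slope and $2\eta_i$ in intercept. It contains $\ell_{J'}$ for every window $J'\subset J$ of generation $i$. We claim that for $\ell\in R_J$ the function $z-\ell$ has at most $2(i-1)$ zeros in $[1,2]\setminus J$.

Let $[1,2]=J_0\supset\dots\supset J_{i-1}=J$ be the windows containing $J$, and fix $1\le k<i$. On $J_{k-1}$ write $z-\ell=f_1+f_2$, where

$$
f_1:=\sum_{j\le k}\eta_j\theta_j-\ell_{J_k},\qquad f_2:=Z_{k+1}+\ell_{J_k}-\ell .
$$

The function $f_1$ is monotone on $J_{k-1}$ and vanishes on $J_k$. On the neighboring windows of generation $k$ in $J_{k-1}$ its slope is $\pm2\eta_k$. Beyond them, $|f_1|\ge2\eta_k\delta_k$.

The slope and the intercept of $\ell_{J_k}-\ell$ are at most $2\eta_{k+1}$ and $4\eta_{k+1}$ in modulus. Hence $|f_2|\le10\eta_{k+1}<2\eta_k\delta_k$, and $f_2$ has Lipschitz constant at most $4\eta_{k+1}<2\eta_k$. So $J_{k-1}\setminus J_k$ contains at most two zeros, which proves the claim.

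Counting also the endpoints of $J$, and allowing variation two for each zero, we obtain

$$
\operatorname{Var}\big(F_\nu;\overline{[1,2]\setminus J}\big)\le4i\,\nu(R_J)\qquad\text{if $\nu$ is carried by }R_J. \tag{12}
$$

*Step 2: The curve.* Start with the segments $[-\frac12,\frac12]\times\{0\}$ and $\{\pm\frac12\}\times[-1,2]$. The first contains $\ell_{[1,2]}=0$. For every $i\ge1$ and every window $J$ of generation $i-1$, add

- the vertical segment from $\ell_J$ to $\ell_J+\eta_i$;
- for each window $J'\subset J$ of generation $i$, a path from $\ell_J$ to $\ell_{J'}$ made of one horizontal and one vertical segment.

The segments added for $J$ lie in $R_J$. At stage $i$ there are at most $3/\delta_i$ segments, each of length at most $2\eta_i$. Since $\eta_i/\delta_i=\eta_{i-1}$ for $i\ge2$, the total length is finite. All points satisfy $|v|\le\frac12$ and $y\ge-1$.

Let $\nu_1$ be twice the sum of the length measures of the segments. Traverse this tree depth first at unit speed, running along every segment once in each direction. More precisely, traverse the stages up to $i$, and rest at each $\ell_{J'}$ of generation $i$ for twice the length of the omitted subtree. These curves converge uniformly as $i\to\infty$, and the total resting time tends to zero. The limit is a $1$-Lipschitz curve $\pi=(\pi_1,\pi_2):[0,L]\to\mathbb R^2$. It covers all segments and maps Lebesgue measure to $\nu_1$.

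Every segment has the form $\{\ell_0+\tau\ell_1\mid0\le\tau\le L_0\}$ with $\ell_1(\beta)=1$ or $\ell_1(\beta)=\beta$. For its length measure, $F$ equals $L_0$ minus the projection of $(z-\ell_0)/\ell_1$ onto $[0,L_0]$, and so is Lipschitz.

For a segment added for $J$ at stage $i$, both the size and the Lipschitz constant of $z-\ell_0$ on $J$ are $O(\eta_i)$, by (10). With (12), its function $F$ has variation $O(i\eta_i)$ on $[1,2]$. Since $\sum_ii\eta_i/\delta_i<\infty$, the function $F_{\nu_1}$ has bounded variation.

*Step 3: The oscillating part.* For $J$ of generation $i-1$, let $\nu_J$ be the image of the measure $d\Phi_i$ under $s\mapsto\ell_J+Z_i(s)$. It has no atoms and is carried by the vertical segment at $\ell_J$. By (10),

$$
F_{\nu_J}=2^i\delta_i-\Phi_i\circ\theta_i\qquad\text{on }J. \tag{13}
$$

The measures of this generation have total mass $2^i\delta_i/\delta_{i-1}=2^{-i}$. By (12) and (13), the function $\Phi_i\circ\theta_i+\sum_JF_{\nu_J}$, with the sum over this generation, has variation at most $4i\,2^{-i}$. Let $\nu_2$ be the sum of $\nu_J$ over all windows. By Lemma 5, $F_{\nu_2}$ has bounded variation.

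*Step 4: The balance (11).* For fixed $\beta\in[1,2]$, the set $\{\ell\mid\ell(\beta)=z(\beta)\}$ meets each of our countably many segments in at most one point. It is therefore null for every finite atomless measure carried by these segments, and the function $F$ of such a measure is continuous. Thus

$$
G(\beta):=z(\beta)-\beta-F_{\nu_1+\nu_2}(\beta)
$$

is continuous and of bounded variation. Write $G=G(1)+G_+-G_-$, where $G_\pm$ are continuous and nondecreasing with $G_\pm(1)=0$.

Let $\nu_\pm$ be the image of $dG_\pm$ under the map that sends $\beta'$ to the line of slope $\pm\frac12$ through $(\beta',z(\beta'))$. This map takes values in $\{\pm\frac12\}\times[-1,2]$. Because $z$ has Lipschitz constant at most $1/8$, the map is injective, and

$$
F_{\nu_+}=G_+,\qquad F_{\nu_-}=G_-(2)-G_- .
$$

So $\nu:=\nu_1+\nu_2+\nu_++\nu_-$ is atomless and satisfies (11) with $a:=G(1)-G_-(2)$.

*Step 5: The control problem.* Lift $\nu-\nu_1$ to $[0,L]$ by sending each point to the first time at which $\pi$ visits it. This is an injective Borel map. Adding Lebesgue measure gives an atomless measure $\tilde\nu$ whose image under $\pi$ is $\nu$. The function

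$$
t(\tau):=\int_0^\tau(1-\pi_1)\,d\tilde\nu
$$

is continuous and has difference quotients at least $1/2$. Its inverse $\tau(t)$ is therefore Lipschitz on $[0,t_f]$, where $t_f:=t(L)$. Define

$$
\ell_t=(v(t),y(t)):=\pi(\tau(t)),\qquad B:=\frac1{1-v},\qquad r:=-yB .
$$

Then $B$ and $r$ are Lipschitz, $\frac23\le B\le2$, and $t\mapsto\ell_t$ maps the measure $B\,dt$ to $\nu$.

For $\beta\in[1,2]$ consider $u(t):=\mathbf 1\{\ell_t(\beta)>z(\beta)\}$. By (11) its terminal state is $z(\beta)-\beta$. Its switching function is therefore

$$
\sigma(t)=r(t)+\beta+B(t)\big(z(\beta)-\beta\big)=B(t)\big(z(\beta)-\ell_t(\beta)\big).
$$

By Step 4 this vanishes only on a null set. Lemma 1 shows that $u$ is the unique solution.

Let $\beta',\beta''$ be the endpoints of a window of generation $i$, contained in the window $J$ of generation $i-1$. From $B\le2$, $\nu\ge\nu_J$ and (13) we get

$$
\|u^{0,\beta'}-u^{0,\beta''}\|_{L^1}\ge\tfrac12|F_{\nu_J}(\beta')-F_{\nu_J}(\beta'')|=2^{i-1}\delta_i .
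$$

Summing over the windows in a subinterval and letting $i\to\infty$ gives infinite length.

If the window contains $\beta^*$, one of its endpoints $\beta$ satisfies $\|u^{0,\beta}-u^{0,\beta^*}\|_{L^1}\ge2^{i-2}\delta_i$. The function $\delta\mapsto\delta\,2^{\sqrt{\log_2(1/\delta)}}$ increases on $(0,1/4]$ and is at most $2^{i+1}\delta_i$ at $\delta_i$. This proves (9). ∎

*Remark 3.* Since $y\ge-1$ and $v\le\frac12$, we have $\sigma<2\beta$, that is, $\xi<\beta$. By (1), the same controls are the unique solutions for $U=[-1,1]$. The data in Theorem 4 are only Lipschitz, and we make no corresponding claim for smooth scalar problems.

## 7 Terminal cost of rank two

Theorem 3 has no counterpart for rank two, even with smooth data.

**Theorem 5.** *Let $\omega:(0,1]\to(0,\infty)$ be nondecreasing with $\omega(0+)=0$. There is a problem of type (E) with $n=2$, $m=3$, $t_f=1$, $U=[0,4]^2\times[0,1]$ and Lipschitz functions $B,r$ such that the solution of $(\mathrm{PQ}_{0,\beta})$ is unique and bang-bang for all $\beta\in[1,2]$, and*

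$$
\limsup_{\beta\to\beta^*}\frac{\|u^{0,\beta}-u^{0,\beta^*}\|_{L^1}}{\omega(|\beta-\beta^*|)}=\infty \tag{14}
$$

*for every $\beta^*\in[1,2]$. For each $\varepsilon>0$, the functions $B,r$ can be chosen in $C^\infty$ if (14) is required only on some subset of $[1,2]$ of measure greater than $1-\varepsilon$.*

*Proof.* We use the notation introduced before (10), with new parameters. Choose the $\delta_i$ successively so small that

$$
\tau_i:=2^{-i-1}\delta_{i-1}\ge i\,\omega(\delta_i).
$$

In the Lipschitz case put $\eta_i:=4^{-i-1}$, $\zeta:=z$ and $Y:=[1,2]$.

In the smooth case, mollify $\theta_i$ with a narrow, even, nonnegative kernel. The result $\tilde\theta_i$ should differ from $\theta_i$ on a subset of $[1,2]$ of measure less than $\varepsilon2^{-i}$. Choose the $\eta_i$ so small that $\zeta:=\sum_i\eta_i\tilde\theta_i$ converges in every $C^k$. Then $\zeta=z$ on a set $Y\subset[1,2]$ of measure greater than $1-\varepsilon$.

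In both cases $\zeta$ has Lipschitz constant at most $1/8$. We prescribe the terminal state

$$
p(\beta):=\big(-\beta,\ \zeta(\beta)-\beta\big)^{\mathsf T}.
$$

*The third control.* To each window $J$ of generation $i-1$ assign two time intervals $I_J^+,I_J^-$ of length $\tau_i$. Their lengths add up to one, so we can place them consecutively in $[0,1)$. On both intervals let

$$
\ell_t(\beta)=v(t)\beta+y(t):=\ell_J(\beta)+s(t),
$$

where $s(t)$ increases affinely from $0$ to $\eta_i\delta_i$. On $I_J^\pm$ let $\phi$ be $\pm c_J$ times a smooth bump, positive in the interior and flat at the endpoints. Put $\phi(1)=0$. Define the third column of $B$ and the third entry of $r$ by

$$
\big(1-\phi(1-v),\ \phi\big)^{\mathsf T},\qquad r_3:=-\phi y .
$$

If the constants $c_J>0$ decrease fast enough, these functions belong to $C^\infty[0,1]$. For the prescribed terminal state,

$$
\sigma_3(t)=\phi(t)\big(\zeta(\beta)-\ell_t(\beta)\big),
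$$

which has countably many zeros. Put $u_3:=\mathbf 1\{\sigma_3<0\}$.

At almost all corresponding points of $I_J^+$ and $I_J^-$ the values of $u_3$ add up to one, so $\int u_3\,dt=1/2$. Since $v$ is constant on $I_J^\pm$, the contribution of $u_3$ to $x(1)$ has the form

$$
P(\beta)=(\tfrac12,0)^{\mathsf T}+\sum_Jc_J\Psi_J\big(\zeta(\beta)-\ell_J(\beta)\big).
$$

The functions $\Psi_J:\mathbb R\to\mathbb R^2$ are built from primitives of the bumps. They are smooth, have bounded derivatives of every order, and do not depend on $c_J$. After decreasing the $c_J$, both components of $P$ have Lipschitz constant at most $1/4$ on $[1,2]$, and $P$ is smooth if $\zeta$ is.

*The first two controls.* Let the first two columns of $B$ be $(\frac12,0)^{\mathsf T}$ and $(0,\frac12)^{\mathsf T}$. For $k=1,2$ put

$$
t_k(\beta):=\tfrac12\big(p_k(\beta)-P_k(\beta)-a_k\big),
$$

with the initial value $a_k$ chosen so that $t_k(2)=1/8$. The difference quotients of $t_k$ lie in $[-\frac34,-\frac14]$, so its values lie in $[\frac18,\frac78]$. Define

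$$
r_k(t_k(\beta)):=-\beta-\tfrac12p_k(\beta).
$$

The difference quotients of $r_k$ lie between two positive constants. Extend it to a strictly increasing function on $[0,1]$, Lipschitz or smooth according to the case. Then $\sigma_k(t)=r_k(t)-r_k(t_k(\beta))$.

Put $u_k:=4$ on $[0,t_k(\beta))$ and $u_k:=0$ elsewhere. This gives $x_k(1)=a_k+2t_k+P_k=p_k$. By Lemma 1, $u$ is the unique solution.

*The lower bound.* Let $\beta,\beta^*\in Y$ lie in one window of generation $i$, contained in the window $J$ of generation $i-1$. Considering only $u_3$ on $I_J^\pm$ and using (10), we get

$$
\|u^{0,\beta}-u^{0,\beta^*}\|_{L^1}\ge2\tau_i\,\frac{|Z_i(\beta)-Z_i(\beta^*)|}{\eta_i\delta_i}\ge\tau_i\,\frac{|\beta-\beta^*|}{\delta_i}. \tag{15}
$$

Let $\beta^*$ be any point of $[1,2]$ in the Lipschitz case, and a point of $Y$ of density one in the smooth case. For large $i$, its window contains some $\beta\in Y$ with $\delta_i/4\le|\beta-\beta^*|\le\delta_i$. For this $\beta$ the quotient in (14) is at least $i/4$. ∎

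*Remark 4.* In the Lipschitz case, (15) gives $V_0\ge M/4$ for the $M=1/\delta_1$ steps of the first generation. Here $\mu_0=9$, and $\delta_1$ can be chosen arbitrarily small. So for rank two the trivial bound $V_0\le\mu_0M$ has the right order.

## 8 Discretization

Let $h=t_f/N$ and $t_j=jh$. As in [2], the Euler discretization uses piecewise constant controls, the recursion $x_{j+1}=x_j+h(A(t_j)x_j+B(t_j)u_j)$, and the left rectangle rule for the cost. We denote its optimal control by $u_h^{\alpha,\beta}$, again of minimal $L^2$-norm if $\alpha=0$.

**Theorem 6.** *Let $\operatorname{rank}Q\le1$. For every $N$ and $\alpha\ge0$, the estimate (8) holds for the controls $u_h^{\alpha,\beta}$. Moreover, for every $\varepsilon>0$ there is a set of at most*

$$
1+(24\mu_0/\varepsilon)^{4/3}
$$

*weights such that every $u_h^{\alpha,\beta}$, $\beta\ge0$, is within $L^1$-distance $\varepsilon$ of the discrete solution for one of them.*

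*Proof.* After elimination of the states, the discrete cost is, up to a constant,

$$
\tfrac12\Big(\bar p_h+\int_0^{t_f}g_h^{\mathsf T}u\,dt\Big)^2+\int_0^{t_f}\rho_h^{\mathsf T}u\,dt+\beta\|u\|_{L^1}+\tfrac\alpha2\|u\|_{L^2}^2,
$$

where $g_h$ and $\rho_h$ are constant on the mesh intervals. Its minimizers satisfy (1) and (2) with these data. The proof of Theorem 1 used only these relations and the limit $\alpha\downarrow0$, so (8) follows.

Suppose $M+1$ solutions have mutual distances greater than $\varepsilon$. Ordering them by their weights gives $M\varepsilon\le24\mu_0M^{1/4}$. A maximal family of this kind has the required property. ∎
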